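\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ns}{\mathbb{NS}}
\newcommand{\stab}{\mathrm{Stab}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{claim}{Claim}
\newtheorem*{defn}{Definition}
\newtheorem*{rmk}{Remark}

\title{The Maximum Noise Sensitivity of an Intersection of $k$ Unate Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A basic way to gauge a Boolean function $F:\{\pm1\}^n\to\{0,1\}$ is to ask how often noise changes its value. This is recorded by the noise sensitivity
$$
\ns_\epsilon(F):=\Pr(F(x)\neq F(y)),
$$
where $x$ is uniform and $y$ is obtained by flipping each coordinate of $x$ independently with probability $\epsilon$. For $\epsilon\le 1/2$ it is at most $1/2$. Its distance from $1/2$ measures how much of $F$ is visible to low degree polynomials, and hence to the standard learning algorithms.

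Kane \cite{kane} proved that an intersection of $k$ halfspaces has average sensitivity $O(\sqrt{n\log k})$ and noise sensitivity $O(\sqrt{\epsilon\log k})$. His first bound holds for any intersection of $k$ \emph{unate} functions, meaning functions that become increasing after some of their variables are negated. Equivalently, it holds for an intersection of any number of halfspaces whose normals lie in $k$ closed orthants. He pointed out that the second bound fails in this generality, the tribes function being a counterexample. What his average sensitivity bound does give, by Jensen's inequality, is
\begin{equation}\label{jensen}
1-2\ns_\epsilon(F)\geq \exp\left(-O(\epsilon\sqrt{n\log k})\right)\qquad(0<\epsilon\le 1/4).
\end{equation}

For a single unate function the situation is fairly well understood. Talagrand's random DNFs \cite{tal} have constant noise sensitivity at $\epsilon=n^{-1/2}$, but $1-2\ns_\epsilon$ is $\Omega(\log^2 n/n)$ for every $\epsilon\le1/4$ (see \cite{kkl,mo}). The obvious way to use $k$ unate functions is to take the parity of $\lfloor\log_2k\rfloor$ monotone functions of disjoint variables, and this still leaves $1-2\ns_\epsilon\ge n^{-O(\log k)}$, which is very far from \eqref{jensen} unless $k$ is huge. We determine how far \eqref{jensen} can be improved.

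\begin{thm}\label{nsThm}
Let $2\le k\le 2^n$ and $0<\epsilon\le 1/4$. The minimum of $1-2\ns_\epsilon(F)$ over all intersections $F$ of $k$ unate functions in $n$ variables is
$$
\exp\left(-\Theta\left(\min\left\{\epsilon\sqrt{n\log k},\ \left(\epsilon^2n\log^2k\right)^{1/3}\right\}\right)\right).
$$
\end{thm}

Thus the exponent in \eqref{jensen} has the correct order exactly when $\epsilon=O(\sqrt{\log(k)/n})$. All implied constants in this paper are absolute and logarithms are natural. We always assume $2\le k\le 2^n$, and write
$$
L=\log k,\qquad D=(nL^2)^{1/3},\qquad\text{so that}\qquad L\le D\le\sqrt{nL}\le n.
$$

The same methods show how high the Fourier spectrum of such a function can be pushed.

\begin{defn}
Let $W_t$ be the minimum of $\sum_{|S|\le t}\hat g(S)^2$, where $g=2F-1$ and $F$ ranges over the intersections of $k$ unate functions in $n$ variables. The sum includes $S=\emptyset$.
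\end{defn}

Kane's bound and Markov's inequality give $W_t\ge1-O(\sqrt{nL}/t)$. This turns out to be tight at high levels. Below level $\sqrt{nL}$, where it says nothing, there are two further regimes.

\begin{thm}\label{fourierThm}
There are constants $c,C>0$ for which the following hold.
\begin{enumerate}
\item[(a)] If $0\le t\le cD$, then $W_t=0$.
\item[(b)] If $CD\le t\le c\sqrt{nL}$, then $W_t=\exp(-\Theta(nL^2/t^2))$.
\item[(c)] If $\sqrt{nL}\le t\le cn$, then $W_t=1-\Theta(\sqrt{nL}/t)$.
\end{enumerate}
\end{thm}

A function with no Fourier weight on levels $0,\ldots,d$ is called $d$-resilient, and it has $1-2\ns_{1/4}\le2^{-d}$. So part (a) and Theorem \ref{nsThm} show that the largest order of resilience $d$ in our class satisfies $d+1=\Theta((n\log^2k)^{1/3})$. For intersections of $k$ halfspaces, Kane's noise sensitivity bound forces $d=O(\log k)$.

The main ingredient in both theorems is the following family of examples.

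\begin{prop}\label{mainProp}
There are constants $c_0,c_1\in(0,1/4]$ such that for every integer $w$ with $D\le w\le c_0\sqrt{nL}$ there is a random intersection $F$ of $k$ unate functions with
$$
\E[1-2\ns_\epsilon(F)]\le 8e^{-\epsilon w}+2e^{-c_1nL^2/w^2}\qquad\text{for all }0<\epsilon\le1/4.
$$
\end{prop}

Our examples are also hard to learn. They show that in two ranges of accuracy the low degree algorithm of \cite{lmn} is optimal up to a factor of $O(\log n)$ in the exponent.

\begin{cor}\label{learnCor}
There is a constant $c>0$ such that the following hold for learning intersections of $k$ unate functions under the uniform distribution.
\begin{enumerate}
\item[(a)] Let $D\le t\le c\sqrt{nL}$. Every algorithm making at most $2^{t/2}$ membership queries has expected error at least $1/2-\exp(-\Omega(nL^2/t^2))$ on some target. Expected error $1/2-\exp(-O(nL^2/t^2))$ can be achieved from random examples in time $n^{O(t)}$.
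\item[(b)] Let $\sqrt{nL}\le t\le cn$. Then the same two statements hold with errors $\Omega(\sqrt{nL}/t)$ and $O(\sqrt{nL}/t)$.
\end{enumerate}
\end{cor}

\begin{rmk}
The closest earlier work concerns a single order on the cube. Lower bounds for learning monotone functions, and functions that alternate at most $a$ times along every increasing chain, are proved in \cite{bbl,bcost,black}. Monotone functions that are approximately resilient are constructed in \cite{dftww}. A cube root appears in the work of Chen, Guo, Li, Lin and Sun \cite{cglls}, who distinguish functions with $a$ alternations from random functions in time $\exp(\tilde O(n^{1/3}a^{2/3}))$. In our setting each of the $k$ functions comes with its own order, and the main task is to make all of these orders cooperate.
\end{rmk}

\section{Proofs of the Noise Sensitivity Bounds}

None of our quantities changes when $F$ is replaced by $1-F$, so from now on we work with unions of at most $k$ unate functions. We identify sets with their indicators. Let $\mu$ be the uniform measure on $Q=\{\pm1\}^n$ and $\|\cdot\|$ the norm of $L^2(\mu)$. For $u:Q\to\R$, let $u^{\le t}$ be the part of $u$ of degree at most $t$, and put
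$$
I(u)=\sum_S|S|\hat u(S)^2,\qquad \stab_\rho(u)=\sum_S\rho^{|S|}\hat u(S)^2.
$$
We use the following standard facts (see \cite{od}). With $x,y$ as in the introduction, $\stab_{1-2\epsilon}(u)=\E[u(x)u(y)]$. For $g=2F-1$, the number $I(g)$ is the average sensitivity of $F$, and $1-2\ns_\epsilon(F)=\stab_{1-2\epsilon}(g)$. For $0<\rho\le1$ we have $\|u^{\le t}\|^2\le\rho^{-t}\stab_\rho(u)$. Finally, Bonami's inequality states that $\E[p^4]\le9^d\|p\|^4$ when $p$ has degree at most $d$.

We begin with the examples. A random monotone DNF of width $w$, as in \cite{tal,bbl}, takes nearly independent values at distant points. It is nevertheless somewhat noise stable, because its probability of accepting $x$ grows with $\sum x_i$. We will take one random DNF in each of $k$ orders, and let the density of its terms vary with $x$ so that the union accepts nearly every point with probability exactly $1/2$.

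Given $s_1,\ldots,s_r\in Q$ with $r\le k$, let $A_m(x)=\{i:x_i=s_m(i)\}$ and $a_m(x)=|A_m(x)|$. Write $x\le_my$ if $A_m(x)\subseteq A_m(y)$. A set that is closed upwards under $\le_m$ is unate. For each $m$ and each $w$-element set $T\subseteq[n]$, let $\xi_{m,T}$ be an independent exponential random variable of mean $1$. Given thresholds $\theta_m(x)\ge0$, define
\begin{equation}\label{Jdef}
J(x)=\one\left[\xi_{m,T}<\theta_m(x)\text{ for some $m$ and some }T\subseteq A_m(x)\right],\qquad
\Lambda(x)=\sum_m\theta_m(x)\binom{a_m(x)}{w}.
\end{equation}
Then $\Pr(J(x)=0)=e^{-\Lambda(x)}$. For later use, note that if $a\ge n/4$ and $w\le n/8$, then
\begin{equation}\label{binom}
\binom{a+1}{w}\Big/\binom aw=1+\frac{w}{a+1-w}\le e^{8w/n}.
\end{equation}

\begin{lem}\label{covLem}
Let $h=J-\E_\xi J$ and $0<\epsilon\le1/4$. Then $\E_\xi[\stab_{1-2\epsilon}(h)]\le(1-\epsilon)^w\,\E_x[\Lambda(x)]$.
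\end{lem}
\begin{proof}
Let $\kappa(x,y)=\sum_m\sum_{T\subseteq A_m(x)\cap A_m(y)}\min(\theta_m(x),\theta_m(y))$. The probability that $J(x)=J(y)=0$ is $e^{-\Lambda(x)-\Lambda(y)+\kappa(x,y)}$, so
$$
\E_\xi[h(x)h(y)]=e^{-\Lambda(x)-\Lambda(y)+\kappa(x,y)}\left(1-e^{-\kappa(x,y)}\right)\le\kappa(x,y).
$$
If $y$ is a noisy copy of $x$, each $T\subseteq A_m(x)$ lies in $A_m(y)$ with probability $(1-\epsilon)^w$. Hence $\E_y[\kappa(x,y)]\le(1-\epsilon)^w\Lambda(x)$, and we average over $x$.
\end{proof}

We want $\Lambda$ to be constant while each $\theta_m$ increases in its own order. To arrange this we divide $\Lambda$ among the orders according to the Gibbs weights
$$
\pi_m(x)=\frac{e^{\beta\langle s_m,x\rangle}}{Z(x)},\qquad Z(x)=\sum_me^{\beta\langle s_m,x\rangle},\qquad\beta=\frac{9w}{n}.
$$
This will work wherever the orders, weighted by $\pi_m(x)$, are far from unanimous in every coordinate. Let $G$ be the set of $x$ such that
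\begin{equation}\label{good}
a_m(x)\ge n/4\ \text{ for all }m,\qquad\text{and}\qquad\Big|\sum_m\pi_m(x)s_m(i)\Big|\le\frac12\ \text{ for all }i.
\end{equation}
The next Lemma makes $G$ large. Its upper limit on $w$ plays the role of the high temperature condition in Derrida's random energy model \cite{derrida}.

\begin{lem}\label{orderLem}
There is a constant $c_1>0$ such that the following holds for all sufficiently small $c_0>0$. If $D\le w\le c_0\sqrt{nL}$ and $B=nL^2/w^2$, then there are $s_1,\ldots,s_r$ with $r\le k$ for which $\mu(G^c)\le e^{-c_1B}$.
\end{lem}
\begin{proof}
The hypothesis gives
\begin{equation}\label{sizes}
L/c_0^2\le B\le D\le w\le c_0n,\qquad\beta^2n=81L^2/B.
\end{equation}
By taking $c_0$ small we may therefore assume that $B$ is large, and absorb a factor $O(k)$ into any bound of the form $e^{-\Omega(B)}$. By Hoeffding's inequality, the first condition in \eqref{good} fails with probability at most $ke^{-n/8}=e^{-\Omega(B)}$, whatever the $s_m$ are.

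For the second condition we split $[n]$ into $q\le n$ blocks of nearly equal sizes $n_b\le2n/q$, and take each $s_m$ to be constant on blocks. Let $X_b$ be the sum of the coordinates of $x$ in block $b$.

\medskip\noindent\textbf{Case 1:} $B\ge\sqrt k$

Let $q$ be the largest power of two with $q\le k^{1/4}$ (possibly $q=1$). Then $2q\le k$, $\log(2q)\ge L/4$ and $q\le\sqrt B$. Let $H$ be a $q\times q$ Hadamard matrix, and take for the $s_m$ the rows of $H$ and their negatives, with one column for each block. Put $z_j=\beta\sum_bH_{jb}X_b$ and $\Sigma=\sum_bX_b^2/n_b$. By orthogonality,
$$
\sum_jz_j^2=\beta^2q\sum_bX_b^2\le\frac{162L^2}{B}\,\Sigma.
$$
Each $X_b/\sqrt{n_b}$ is subgaussian with parameter $1$, so $\E[e^{\Sigma/4}]\le2^{q/2}$. Let $R=\log(2q)/10\ge L/40$. By Markov's inequality, $\sum_jz_j^2\le R^2$ except with probability $2^{q/2}e^{-\Omega(B)}=e^{-\Omega(B)}$. When this holds, for $i$ in block $b$ we have
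$$
\Big|\sum_m\pi_m(x)s_m(i)\Big|=\frac{|\sum_jH_{jb}\sinh z_j|}{\sum_j\cosh z_j}\le\frac{e^R\sum_j|z_j|}{q}\le\frac{Re^R}{\sqrt q}\le\frac{e^{2R-1}}{\sqrt q}=\frac{(2q)^{1/5}}{e\sqrt q}<\frac12.
$$

\medskip\noindent\textbf{Case 2:} $B<\sqrt k$

Here $k$ is large. Take $r=k$ and $q=\min(n,k)$, and choose the signs $s_{m,b}$ of the $s_m$ on the blocks independently and uniformly. It suffices to bound the probability of failure over both $x$ and these signs.

Except with probability $e^{-\Omega(B)}$, we have $|\beta X_b|\le1/10$ for all $b$ and $|\beta\langle s_m,x\rangle|\le L/8$ for all $m$. Indeed, the first statement always holds if $q=n$. If $q=k$, it fails with probability at most $2k\exp(-k/(400\beta^2n))$, and $k\ge L^2$. The second fails with probability at most $2k\exp(-L^2/(128\beta^2n))$.

Fix a block $b$, and let $v_m=\exp(\beta\sum_{b'\ne b}s_{m,b'}X_{b'})$. On the event just described, all of the $v_m$ lie in $[k^{-1/4},k^{1/4}]$. Condition on any values of $x$ and of the signs outside block $b$ for which the $v_m$ lie in this interval. Then $\Gamma=\sum_ms_{m,b}v_m/\sum_mv_m$ is a sum of independent signs whose squared coefficients add up to at most $\max_mv_m/\sum_mv_m\le k^{-1/2}$. So $|\Gamma|\le1/4$ except with probability $2e^{-\sqrt k/32}\le2e^{-B/32}$. If also $|\beta X_b|\le 1/10$, then for $i$ in block $b$,
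$$
\Big|\sum_m\pi_m(x)s_m(i)\Big|=\left|\frac{\Gamma+\tanh(\beta X_b)}{1+\Gamma\tanh(\beta X_b)}\right|\le\frac{0.35}{0.975}<\frac12.
$$
A union bound over the at most $k$ blocks finishes the proof.
\end{proof}

Since $c_0$ may be decreased without changing $c_1$, we will continue to use \eqref{sizes} to assume that $B$ and $w$ exceed any constant we need.

\begin{proof}[Proof of Proposition \ref{mainProp}]
Take the $s_m$ from Lemma \ref{orderLem}. For $x\in G$ put
$$
\vartheta_m(x)=\pi_m(x)\Big/\binom{a_m(x)}w,\qquad Y(x)=\min_m\ \min_{T\subseteq A_m(x)}\frac{\xi_{m,T}}{\vartheta_m(x)},
$$
and let $m(x)$ be an index attaining the minimum.

\begin{claim}
If $x,y\in G$ and $y>_{m(x)}x$, then
\begin{equation}\label{mono}
Y(y)\le e^{-1/n}Y(x).
\end{equation}
\end{claim}
\begin{proof}
Let $m=m(x)$, and suppose that $x$ and $y$ differ in $j\ge1$ coordinates. Then $\langle s_m,y-x\rangle=2j$. The function $\log Z$ is convex on $\R^n$, and by \eqref{good} each coordinate of its gradient at $y$ has absolute value at most $\beta/2$. Therefore
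$$
\log Z(y)-\log Z(x)\le\langle\nabla\log Z(y),y-x\rangle\le\beta j,
$$
and so $\pi_m(y)\ge e^{\beta j}\pi_m(x)$. By \eqref{binom}, $\vartheta_m(y)\ge e^{wj/n}\vartheta_m(x)$. The set $T$ that attains the minimum at $x$ also lies in $A_m(y)$, and the Claim follows.
\end{proof}

For $\tau>0$, let $H_\tau=\{x\in G:Y(x)<\tau\}$. Its indicator is the function $J$ of \eqref{Jdef} with thresholds $\tau\vartheta_m$ on $G$ and $0$ elsewhere. Since $\sum_m\pi_m=1$, these thresholds give $\Lambda=\tau\one_G$.

Now take $\tau=\log2$, so that $\E_\xi J=\one_G/2$, and let
$$
F=\bigcup_m\{y:\ y\ge_mx\text{ for some }x\in H_\tau\text{ with }m(x)=m\}.
$$
This is a union of at most $k$ unate sets, and $F\cap G=H_\tau$ by the Claim. Thus $g=2F-1$ satisfies $g=2h+g\one_{G^c}$, where $h=J-\E_\xi J$. By Lemmas \ref{covLem} and \ref{orderLem},
$$
\E_\xi[\stab_{1-2\epsilon}(g)]\le8\,\E_\xi[\stab_{1-2\epsilon}(h)]+2\mu(G^c)\le8e^{-\epsilon w}+2e^{-c_1B}.\qedhere
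$$
\end{proof}

To show that these examples cannot be beaten, we need only one large unate set on which $F$ is constant. The first step is a tilted version of the identity between sensitivity and correlation with $\sum x_i$ that underlies \cite{kane}. Choosing a good tilt is similar in spirit to choosing a good slice in \cite{cglls}.

\begin{lem}\label{tiltLem}
Let $A$ be a unate set with $\mu(A)\ge\alpha>0$, and let $0<\delta_0\le1$. There is a function $u$ supported on $A$ with
$$
\|u\|=1,\qquad I(u)\le\frac{2\log(1/\alpha)}{\delta_0}+\frac{n\delta_0^2}4,\qquad\E[u^4]\le\alpha^{-2}e^{2n\delta_0^2}.
$$
\end{lem}
\begin{proof}
We may assume that $A$ is increasing. Let $\sigma=\sum_ix_i$, $M(\delta)=\E[\one_Ae^{\delta\sigma}]$ and $u=M(\delta)^{-1/2}\one_Ae^{\delta\sigma/2}$. Write $x^i$ for $x$ with coordinate $i$ flipped. If $x\in A$ and $x_i=-1$, then $u(x^i)=e^\delta u(x)$. Hence
$$
n-2I(u)=\sum_i\E[u(x)u(x^i)]=e^\delta\,\E[(n-\sigma)u^2]=e^\delta\left(n-(\log M)'(\delta)\right).
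$$
In terms of $\ell(\delta)=\log(M(\delta)/\cosh^n\delta)$, this reads
$$
2I(u)=e^\delta\ell'(\delta)+n(1-1/\cosh\delta).
$$
Now $\ell(0)\ge\log\alpha$ and $\ell(\delta_0)\le0$, so some $\delta\in(0,\delta_0)$ has $\ell'(\delta)\le\log(1/\alpha)/\delta_0$. Since $1-1/\cosh\delta\le\delta^2/2$, this $\delta$ gives the bound on $I(u)$. Finally, $\E[u^4]=M(2\delta)/M(\delta)^2$, where $M(2\delta)\le e^{2n\delta^2}$ and $M(\delta)\ge\mu(A)+\delta\,\E[\one_A\sigma]\ge\alpha$.
\end{proof}

Next we test $g$ against the square of a low degree approximation to $u$. This is in the spirit of the eigenvalue proofs of linear programming bounds for codes (see \cite{navon}). We combine it with a random restriction, which lowers the degree and so the loss in Bonami's inequality.

\begin{lem}\label{testLem}
Let $g:Q\to\{\pm1\}$, and let $u$ be supported on $\{g=1\}$ with $\|u\|=1$. If $0<\epsilon\le1/4$ and $j\ge24\epsilon I(u)$ is a positive integer, then
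$$
\stab_{1-2\epsilon}(g)\ge\frac{36^{-j}}{4\,\E[u^4]}.
$$
\end{lem}
\begin{proof}
Consider any $\pm1$-valued function $f$ on a cube and any $v$ supported on $\{f=1\}$. Let $p=v^{\le j}$, so that $\|v-p\|^2\le I(v)/j$. Where $f=-1$ we have $p^2=(v-p)^2$. Thus
$$
\E[fp^2]\ge\|p\|^2-2\|v-p\|^2\ge\|v\|^2-3I(v)/j.
$$
On the other hand, $p^2$ has degree at most $2j$, so
$$
\E[fp^2]\le\|f^{\le2j}\|\,\|p^2\|\le6^j\,\stab_{1/2}(f)^{1/2}\|v\|^2.
$$
Let $f$ and $v$ be obtained from $g$ and $u$ by leaving each variable free independently with probability $4\epsilon$, and fixing the others uniformly at random. Averaged over this restriction, $\|v\|^2$ is $1$, $I(v)$ is $4\epsilon I(u)$, $\stab_{1/2}(f)$ is $\stab_{1-2\epsilon}(g)$, and $\|v\|^4$ is at most $\E[u^4]$. By Cauchy--Schwarz,
$$
\frac12\le1-\frac{12\epsilon I(u)}j\le6^j\,\stab_{1-2\epsilon}(g)^{1/2}\,\E[u^4]^{1/2}.\qedhere
$$
\end{proof}

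\begin{proof}[Proof of Theorem \ref{nsThm}]
Let $\Phi=\min\{\epsilon\sqrt{nL},\epsilon^{2/3}D\}$. We first show that $\stab_{1-2\epsilon}(g)\ge e^{-O(\Phi)}$ for every union $F$ of $k$ unate sets. Proposition 3 of \cite{kane} states that $I(g)=O(\sqrt{nL})$. Jensen's inequality gives $\stab_{1-2\epsilon}(g)\ge(1-2\epsilon)^{I(g)}$, which is \eqref{jensen}. This suffices if $\epsilon\le\sqrt{L/n}$.

Otherwise $\Phi=\epsilon^{2/3}D$ lies between $L$ and $n$. If $\mu(F)<1/4$, then $\stab_{1-2\epsilon}(g)\ge\hat g(\emptyset)^2\ge1/4\ge e^{-2\Phi}$. If not, $F$ contains a unate set of measure at least $1/(4k)\ge k^{-3}$. Lemma \ref{tiltLem} with $\delta_0=\sqrt{\Phi/n}$ gives a $u$ with
$$
\epsilon I(u)\le6\epsilon L\sqrt{n/\Phi}+\Phi=7\Phi,\qquad\E[u^4]\le e^{8\Phi}.
$$
Lemma \ref{testLem} with $j=\lceil168\Phi\rceil$ now gives the bound.

It remains to find an $F$ with $\stab_{1-2\epsilon}(g)\le e^{-\Omega(\Phi)}$. The parity of $\lfloor\log_2k\rfloor$ variables is a union of at most $k$ subcubes, and it suffices if $L=\Omega(n)$. So we may assume that $4D\le c_0\sqrt{nL}$. Let $w_1=\lfloor c_0\sqrt{nL}\rfloor$, and apply Proposition \ref{mainProp} with $w=\min\{w_1,\lceil D\epsilon^{-1/3}\rceil\}$. Both $\epsilon w$ and $nL^2/w^2$ are $\Omega(\Phi)$, so some outcome has stability at most $10e^{-\Omega(\Phi)}$. This suffices when $\Phi$ is larger than a suitable constant.

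For bounded $\Phi$, apply the Proposition with $w=w_1$ and noise rate $10/w_1$. Some outcome has $\stab_{1-20/w_1}(g)\le1/10$, and hence $\|g^{\le w_1/40}\|^2\le1/5$. For this function,
$$
\stab_{1-2\epsilon}(g)\le1-\tfrac45\left(1-e^{-\epsilon w_1/20}\right)\le1-\Omega(\Phi).\qedhere
$$
\end{proof}

\section{Proofs of the Fourier Weight Bounds}

The middle range of Theorem \ref{fourierThm} follows from the previous section by choosing the noise rate correctly.

\begin{proof}[Proof of Theorem \ref{fourierThm}(b)]
Apply Proposition \ref{mainProp} with $w=\lceil8t\rceil$ and $\epsilon=c_1B/w\le1/4$, where $B=nL^2/w^2$. Some outcome has
$$
\|g^{\le t}\|^2\le e^{4\epsilon t}\,\stab_{1-2\epsilon}(g)\le10e^{-c_1B/2}=e^{-\Omega(nL^2/t^2)}.
$$
In the other direction, Theorem \ref{nsThm} gives a constant $K\ge1$ such that for every $F$ in our class and every $\epsilon\le1/4$,
$$
\exp(-K\epsilon^{2/3}D)\le\stab_{1-2\epsilon}(g)\le\|g^{\le t}\|^2+e^{-2\epsilon t}.
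$$
If $t\ge2KD$ we may take $\epsilon=(KD/t)^3$. Then $K\epsilon^{2/3}D=\epsilon t=K^3nL^2/t^2\ge\log2$, and so $\|g^{\le t}\|^2\ge e^{-\epsilon t}-e^{-2\epsilon t}\ge e^{-2\epsilon t}$.
\end{proof}

For the top range we start from a union of random Hamming balls, as in Kane's proof that his bound is tight. We then place a random DNF in a thin shell at the surface of each ball. For a single order, DNFs confined to a few layers were used by Black \cite{black}.

\begin{lem}\label{shellLem}
Let $w$ be an integer with $\sqrt{nL}\le w\le c_0n$. There are $s_1,\ldots,s_k$, thresholds $\theta_m$, and disjoint sets $V,G'\subseteq Q$ such that, in the notation of \eqref{Jdef}, $F=\one_V+J$ is always a union of $k$ unate functions, and
$$
\mu(G')=\Omega(\sqrt{nL}/w),\qquad1\le\Lambda\le e^8\text{ on }G',\qquad\E_x[\Lambda(x)]=O(\mu(G')).
$$
\end{lem}
\begin{proof}
Note that $L\le c_0^2n$. Let $a$ be binomial with parameters $n$ and $1/2$, and let $b$ be the least integer with $\Pr(a\ge b)\le1/(4k)$. The standard upper and lower bounds on binomial tails give $n/2+\Omega(\sqrt{nL})\le b\le2n/3$. It follows that $\Pr(a=b-1)\le2\Pr(a=b)$, and so $\Pr(a\ge b)\ge1/(12k)$. For $j\ge b$ we also have $\Pr(a=j+1)\le e^{-\Omega(\sqrt{L/n})}\Pr(a=j)$. Thus, with $\Delta=\lceil n/w\rceil$,
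$$
\omega:=\Pr(b\le a<b+\Delta)\ge\left(1-e^{-\Omega(\Delta\sqrt{L/n})}\right)\Pr(a\ge b)=\Omega\left(\frac{\sqrt{nL}}{wk}\right).
$$
Call $\{x:b\le a_m(x)<b+\Delta\}$ the $m^{th}$ shell. Let $V$ consist of the points with $a_m\ge b+\Delta$ for some $m$. Let $G'$ consist of the points that lie in one shell and have $a_m<b$ for every other index $m$. For independent uniform $s_m$, the expectation of $\mu(G')$ is at least $3k\omega/4$. Fix the $s_m$ so that $\mu(G')$ is at least this large.

Set $\theta_m=1/\binom bw$ on the part of the $m^{th}$ shell outside $V$, and $\theta_m=0$ elsewhere. Then $\one_V+J$ is the indicator of the union over $m$ of the unate sets
$$
\{x:a_m(x)\ge b+\Delta\}\ \cup\ \left\{x:a_m(x)\ge b\text{ and }\xi_{m,T}<1/\tbinom bw\text{ for some }T\subseteq A_m(x)\right\}.
$$
By \eqref{binom}, $1\le\binom{a_m(x)}w/\binom bw\le e^8$ on the $m^{th}$ shell. This gives the bounds on $\Lambda$ in $G'$, and also $\E_x[\Lambda(x)]\le e^8k\omega$.
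\end{proof}

\begin{proof}[Proof of Theorem \ref{fourierThm}(c)]
The weight above level $t$ is always at most $I(g)/t=O(\sqrt{nL}/t)$. For the converse, take $F$ from Lemma \ref{shellLem} with $w=\lceil8t\rceil$, and let $h=F-\E_\xi F$. The variance of $F(x)$ is $\Omega(1)$ on $G'$, so $\E_\xi\|h\|^2=\Omega(\mu(G'))$. Lemma \ref{covLem} with $\epsilon=1/4$ gives
$$
\E_\xi\|h^{\le t}\|^2\le2^t(3/4)^w\cdot O(\mu(G')).
$$
The hypothesis on $t$ implies $t\ge L/c$, so for small $c$ this is at most half of $\E_\xi\|h\|^2$. Since $\E_\xi h=0$, the expected weight of $F$ above level $t$ is at least that of $h$, which is $\Omega(\sqrt{nL}/t)$.
\end{proof}

For part (a) we must turn exponentially small Fourier coefficients into zeros without leaving the class. The slack in \eqref{mono} provides many points whose values can be chosen freely. We first give these points fractional values that cancel the low degree coefficients. Hypercontractivity is used for a similar purpose in \cite{dftww}. We then round, and repair the rounding error on a small set reserved in advance, as in the absorption method for constructing designs (see \cite{keevash}).

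Fix $d<n$, and let $N$ be the number of sets $S\subseteq[n]$ with $|S|\le d$. Let $\varphi(x)\in\{0,1\}^N$ have $S^{th}$ coordinate $\prod_{i\in S}(1+x_i)/2$, and put $\varphi(A)=\sum_{x\in A}\varphi(x)$. These coordinates span the polynomials of degree at most $d$. Hence $g^{\le d}=0$ if and only if $\varphi(F)$ equals the integer vector $\varphi(Q)/2$.

\begin{lem}\label{absorbLem}
Let $n$ be sufficiently large, let $k,N\le e^{n/1000}$, and let $s_1,\ldots,s_r\in Q$ with $r\le k$. There are sets $P_0\subseteq P\subseteq Q$ such that:
\begin{enumerate}
\item $P$ is an antichain for $\le_1$.
\item The set $X\supseteq P$ of points comparable to some point of $P$ in some order $\le_m$ has $\mu(X)\le e^{-n/10}$.
\item For every $\zeta\in\mathbb Z^N$ with $\|\zeta\|_\infty\le N$, some $P'\subseteq P$ has $\varphi(P')=\varphi(P_0)+\zeta$.
\end{enumerate}
\end{lem}
\begin{proof}
For $|T|\le d$, let $z_T\in Q$ equal $1$ exactly on $T$. By M\"obius inversion, any $\zeta$ as above can be written as $\sum_Tc_T\varphi(z_T)$, where $c_T=\sum_{S\supseteq T}(-1)^{|S\setminus T|}\zeta_S$ is an integer of absolute value at most $N^2$.

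Let $\nu=\lceil\log_2(8N^4)\rceil$. A \emph{gadget} for a point $z$ is made by choosing $v_1,\ldots,v_\nu\in Q$ independently and uniformly. It consists of the coordinatewise products $z^A=z\prod_{j\in A}v_j$ for nonempty $A\subseteq[\nu]$. For each character $\chi_S$, we have (with $z^\emptyset=z$)
$$
\sum_{A\subseteq[\nu]}(-1)^{|A|}\chi_S(z^A)=\chi_S(z)\prod_{j=1}^\nu(1-\chi_S(v_j)),
$$
which is nonzero with probability at most $2^{-\nu}$. Make $2N^2$ independent gadgets for each $z_T$. With probability at least $3/4$, the sum above vanishes for all gadgets and all $|S|\le d$. Every gadget then satisfies
\begin{equation}\label{gadget}
\varphi(z)=\sum_{|A|\text{ odd}}\varphi(z^A)-\sum_{|A|\text{ even},\,A\ne\emptyset}\varphi(z^A).
\end{equation}

Let $P$ be the union of the gadgets. Their points number at most $32N^7$, and are uniform and pairwise independent. Two of them are equal or $\le_1$-comparable with probability at most $2(3/4)^n$. Each has $n/4\le a_m\le3n/4$ for all $m$ except with probability $2ke^{-n/8}$. By a union bound there is an outcome in which \eqref{gadget} holds, the points are distinct and form an antichain, and all of them satisfy these inequalities. Then $\mu(X)\le32N^7\cdot2k\cdot2^{-n/4}\le e^{-n/10}$.

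For each $T$, put into $P_0$ the odd part of $N^2$ of the gadgets for $z_T$, and the even part of the other $N^2$. By \eqref{gadget}, switching the part used in $|c_T|$ suitable gadgets changes $\varphi(P_0)$ by $c_T\varphi(z_T)$. Doing so for every $T$ gives $P'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fourierThm}(a)]
If $L=\Omega(n)$, the parity of $\lfloor\log_2k\rfloor$ variables suffices. So we may assume that $L/n$ is small, and in particular that $n$ is large. Let $d=\lfloor cD\rfloor$ with $c$ small, so that $k,N\le e^{n/1000}$. Use the construction in the proof of Proposition \ref{mainProp} with $w=\lceil D\rceil$, and take $P_0,P,X$ from Lemma \ref{absorbLem}. Note that $\mu(G^c\cup X)\le e^{-\Omega(D)}$.

Let $\gamma=1/(10n)$, and define $\tau_\pm$ by $1-e^{-\tau_\pm}=1/2\pm\gamma$. Then $1/2\le\tau_-\le\tau_+\le1$ and $\tau_+-\tau_-\le5\gamma$, so $\tau_+\le e^{1/n}\tau_-$. By Lemma \ref{covLem} we can fix $\xi$ so that both of the functions $\one_{H_{\tau_\pm}}-(1/2\pm\gamma)\one_G$ have $\stab_{1/2}$ at most $2(3/4)^w$. The sets $H_\pm=H_{\tau_\pm}\setminus X$ then satisfy
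\begin{equation}\label{approx}
\left\|\left(\one_{H_\pm}-(1/2\pm\gamma)\right)^{\le2d}\right\|\le2^d\sqrt{2(3/4)^w}+\sqrt{\mu(G^c\cup X)}\le e^{-c_2D},
\end{equation}
where $c_2>0$ does not depend on $c$ once $c$ is small. Define
$$
U=\{y:y>_{m(x)}x\text{ for some }x\in H_+\}\ \cup\ \{y:y>_1x\text{ for some }x\in P\},
$$
and let $F_0=H_-\cup U$ and $R=H_+\setminus H_-$.

For any $R'\subseteq R$ and $P'\subseteq P$, the set $F_0\cup R'\cup P'$ is a union of at most $k$ unate sets. To see this, assign each $x\in H_+$ to the order $\le_{m(x)}$ and each $x\in P$ to $\le_1$. Everything strictly above $x$ in its order lies in $U$, whether or not $x$ itself is included.

By \eqref{mono}, the first part of $U$ meets $G$ only within $H_{\tau_-}$. The second part lies in $X$. So $U$ misses $R$, and $F_0\cup P_0$ differs from $H_-$ only within $G^c\cup X$. Also $U$ misses $P$, because $H_+$ avoids $X$ and $P$ is an antichain. Thus $F_0$, $R$ and $P$ are pairwise disjoint. Put $\psi=\one_{F_0\cup P_0}+\frac12\one_R-\frac12$ and $\eta=2e^{-c_2D}$. By \eqref{approx},
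$$
\|\psi^{\le d}\|\le\eta,\qquad\|(\one_R-2\gamma)^{\le2d}\|\le\eta.
$$
As $D=\Omega(n^{1/3})$, we have $2\eta\le\gamma^{3/2}3^{-d}$ when $c\le c_2/10$ and $n$ is large.

Let $p$ have degree at most $d$ and $\|p\|=1$. By Bonami's and H\"older's inequalities,
$$
\gamma\le2\gamma-3^d\eta\le\E[p^2\one_R]\le\E[|p|\one_R]^{2/3}\,9^{d/3}.
$$
Hence $\frac12\E[|p|\one_R]\ge\eta$. The left side is the support function, at $p$, of the compact convex set $\{(f\one_R)^{\le d}:|f|\le1/2\}$. This set therefore contains every polynomial of degree at most $d$ and norm at most $\eta$, and in particular it contains $-\psi^{\le d}$. In other words, some $\lambda:R\to[0,1]$ satisfies
$$
\varphi(F_0)+\varphi(P_0)+\sum_{x\in R}\lambda(x)\varphi(x)=\varphi(Q)/2.
$$
These are $N$ linear equations, so a vertex of the polytope of solutions has at most $N$ fractional values. For such a vertex let $R'=\{x:\lambda(x)=1\}$. Then $\zeta=\varphi(Q)/2-\varphi(F_0\cup P_0\cup R')$ is an integer vector with entries in $[0,N]$. Take the corresponding $P'$ from Lemma \ref{absorbLem}. The set $F=F_0\cup R'\cup P'$ has $\varphi(F)=\varphi(Q)/2$, as required.
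\end{proof}

\section{Learning Theory Application}

The lower bounds in Corollary \ref{learnCor} hold because each $\xi_{m,T}$ affects only a $2^{-w}$ fraction of the cube. We use Finner's inequality \cite{finner} in the following form. If $f_1,f_2,\ldots$ are finitely many nonnegative functions of a family of independent random variables, and each variable affects at most $K$ of them, then $\E[\prod_if_i]\le\prod_i\E[f_i^K]^{1/K}$.

\begin{proof}[Proof of Corollary \ref{learnCor}]
Let $w=\lceil t\rceil$. In case (a), draw the target $F$ as in the proof of Proposition \ref{mainProp} and let $G^*=G$. In case (b), draw it as in Lemma \ref{shellLem} and let $G^*=G'$. In both cases $G^*$ does not depend on $\xi$, and $F=J$ on $G^*$.

For a fixed hypothesis $f:Q\to\{0,1\}$, let $e(f)=2^{-n}\sum_{x\in G^*}\one[J(x)\ne f(x)]$. This is at most the error of $f$. Each $\xi_{m,T}$ affects at most $2^{n-w}$ terms of the sum. Finner's inequality and Hoeffding's lemma therefore give, for all real $\lambda$,
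$$
\E_\xi\left[\exp\left(\lambda(\E_\xi[e(f)]-e(f))\right)\right]\le\exp(\lambda^22^{-w}/8).
$$
Once its random choices are fixed, an algorithm making at most $M\le2^{t/2}$ queries can output at most $2^M$ hypotheses. By the maximal inequality for subgaussian variables, the maximum of $\E_\xi[e(f)]-e(f)$ over these hypotheses has expectation at most $\sqrt{M2^{-w}}\le2^{-t/4}$. So the expected error of the algorithm is at least
$$
\min_f\E_\xi[e(f)]-2^{-t/4}.
$$
In case (a), every $f$ has $\E_\xi[e(f)]=\mu(G)/2\ge(1-e^{-c_1B})/2$, where $B=nL^2/w^2\le t$ is large. In case (b), $J(x)$ takes each value with probability $\Omega(1)$ on $G'$, so $\E_\xi[e(f)]=\Omega(\sqrt{nL}/t)$. This dominates $2^{-t/4}$, since $t\ge L/c$ is large. Both lower bounds follow.

For the upper bounds, estimate the Fourier coefficients of $g$ of degree at most $t'=O(t)$ from $n^{O(t)}$ random examples, as in \cite{lmn}. This gives a polynomial $p$ whose expected squared distance from $g$ is at most $1-W_{t'}+n^{-C't}$, for any constant $C'$ we like. In case (b), take $t'=t$ and predict $g$ by the sign of $p$. The error is at most $\|g-p\|^2$, whose expectation is $O(\sqrt{nL}/t)$.

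In case (a), take $t'=Ct$. By Theorem \ref{fourierThm}(b), $W_{t'}\ge\exp(-O(nL^2/t^2))\ge e^{-O(t)}$, so we can make the expected squared distance at most $1-W_{t'}/2$. Let $\bar p$ be $p$ truncated to $[-1,1]$. Since $1-2\E_x[g\bar p]\le\|g-\bar p\|^2\le\|g-p\|^2$, the expected correlation of $\bar p$ with $g$ is at least $W_{t'}/4$. Predicting $g$ by the sign of $\bar p-\theta$, with $\theta$ uniform in $[-1,1]$, gives expected error at most $1/2-W_{t'}/8$.
\end{proof}

\end{document}
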